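# Mean Convergence of Gradient Flow in Overparameterized Linear Models

Claude

*Autonomous unpublished manuscript*

### Abstract

Gradient flow on a sufficiently wide two-layer linear model converges exponentially from almost every Gaussian initialization, and it can outpace the one-layer model. We ask whether this implicit acceleration survives when the loss is averaged over the initialization, and show that it does not. For a full-rank $m\times n$ target with $mn>1$, weights of variance $s^2$ and any width $k\ge m+n$, the mean loss is $\exp(-2\gamma\sqrt t/s)$ up to polynomial factors. Here $\gamma$ is the smallest singular value of a rectangular target, and twice the geometric mean of the two smallest singular values of a square one. For rank-deficient targets the decay is polynomial. At large width we find the whole crossover out of exponential decay, by proving an explicit large deviation principle for the trained network. Finally, a penalty on the imbalance restores exponential decay of the mean.

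## 1 Introduction

Writing a linear model as a product $UV^T$ can make gradient flow converge faster, an effect known as *implicit acceleration*. Weights are usually initialized at random, so the rate of convergence is a random variable. The learning curve averaged over runs then depends on how often this rate is small.

The effect was studied for balanced weights by Saxe et al. (2014) and Arora et al. (2018). Tarmoun et al. (2021) traced it to the conserved *imbalance* $\mathcal Q=U^TU-V^TV$. For spectral initializations, they showed that a component with singular value $\sigma$ and imbalance $\lambda_0$ is learned at rate $\sqrt{4\sigma^2+\lambda_0^2}$. They solved the case $\mathcal Q=\lambda_0I$ through a Riccati equation, in the spirit of Fukumizu (1998); see also Dominé et al. (2025). In their experiments, Gaussian weights of larger variance converge faster, and a regularized flow with imbalance target $\lambda_0I$ closely imitates the unregularized one.

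For general imbalance, Min et al. (2021) bounded the rate from below using the spectra of $\mathcal Q$ and $UV^T$. Their bound shows that a widely spread imbalance spectrum can weaken the contribution of the data. Zhang & Peyré (2026) proved global exponential convergence for Polyak–Łojasiewicz losses, and Tu et al. (2024) described typical wide Gaussian networks. Xiong et al. (2024) showed that imbalance gives linear convergence in overparameterized matrix sensing, where symmetric factorization is only sublinear. These results hold for a given initialization or with high probability. The global rates of Min et al. and Zhang & Peyré vanish as the weights tend to zero, so integrating their bounds gives only polynomial control of the mean.

Table 1: Decay of the loss for weights drawn from $\mathcal N(0,s^2)$, under the width assumptions of Propositions 1–5. Polynomial prefactors of the exponentials are omitted.

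| Model | Almost every run | Mean over runs |
|---|---|---|
| One layer | $e^{-2t}$ | $e^{-2t}$ |
| Symmetric, $Y\succ0$ | $O(e^{-8\sigma_mt})$ | $e^{-2\min(4,\,k-m+1)\sigma_mt}$ |
| Asymmetric, full rank, $m<n$ | exponential | $e^{-2\sigma_m\sqrt t/s}$ |
| Asymmetric, full rank, $m=n\ge2$ | exponential | $e^{-4\sqrt{\sigma_{n-1}\sigma_nt}/s}$ |
| Asymmetric, rank deficient | exponential | $t^{-k+O(1)}$ |
| Asymmetric, regularized, $\lambda_0\neq0$ | exponential | exponential |

In this paper we determine the mean learning curve, which to our knowledge has not been done before (Table 1). The mean is governed by rare initializations whose large imbalance slows down a single mode. The same kind of competition between rarity and slowness underlies Lifshitz tails and trapping problems (Lifshitz, 1964; Donsker & Varadhan, 1975). Our contributions are the following.

1. In Section 2, we show that the mean loss of symmetric factorization decays exponentially. Its exponent grows with the width until three spare hidden units are present.
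2. In Section 3, we prove the stretched exponential law for asymmetric factorization with its exact constant, and obtain the lower tail of the convergence rate.
3. In Section 4, we find the large deviations of the fully trained network at large width, and deduce the mean loss at times proportional to the width.
4. In Section 5, we show that the regularized flow keeps an exponential rate in the mean.

## 2 Mean Dynamics for Symmetric Matrix Factorization

Throughout, the initial weights are independent $\mathcal N(0,s^2)$ variables, the target $Y$ is fixed, and $\mathbb E$ averages over the weights.

**Linear model.** The flow $\dot X=Y-X$ gives $\ell(t)=e^{-2t}\ell(0)$ for $\ell=\frac12\|Y-X\|_F^2$. Averaging does not change this rate.

**Symmetric matrix factorization model.** Let $Y\in\mathbb R^{m\times m}$ be positive definite with smallest eigenvalue $\sigma_m$. For $U\in\mathbb R^{m\times k}$, gradient flow on $\ell=\frac12\|Y-UU^T\|_F^2$ is $\dot U=2(Y-UU^T)U$. When $k\ge m$, almost every run satisfies $\ell(t)=O(e^{-8\sigma_mt})$ (Tarmoun et al., 2021). Averaging the Riccati solution gives the following result (proof in Appendix A).

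**Proposition 1 (Mean loss in the symmetric case).** *Let $d=k-m+1\ge1$. As $t\to\infty$,*
$$\mathbb E\,\ell(t)\asymp e^{-2\min(4,d)\sigma_mt}\quad(d\ne4),\qquad \mathbb E\,\ell(t)\asymp t\,e^{-8\sigma_mt}\quad(d=4).$$

Thus a target with large eigenvalues is still learned faster on average than by the one-layer model. This changes once the factors are untied.

## 3 Mean Dynamics for Asymmetric Matrix Factorization at Fixed Width

**Asymmetric matrix factorization model.** Let $Y\in\mathbb R^{m\times n}$ with $m\le n$ and $n\ge2$. Its singular values are $\sigma_1\ge\dots\ge\sigma_m$, and we put $\sigma_i=0$ for $i>m$. For $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{n\times k}$, let $X=UV^T$, $E=Y-X$ and $\ell=\frac12\|E\|_F^2$. Gradient flow is $\dot U=EV$, $\dot V=E^TU$. Set $N=m+n$ and
$$R=\begin{bmatrix}U\\V\end{bmatrix},\quad M=RR^T=\begin{bmatrix}A&X\\X^T&B\end{bmatrix},\quad \mathcal E=\begin{bmatrix}0&E\\E^T&0\end{bmatrix},\quad J=\begin{bmatrix}I_m&0\\0&-I_n\end{bmatrix}.$$
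Then
$$\dot R=\mathcal ER,\qquad \dot M=\mathcal EM+M\mathcal E,\qquad \dot E=-\mathcal KE,\quad\text{where }\mathcal KZ\equiv AZ+ZB.\tag{1}$$
The smallest eigenvalue of the kernel $\mathcal K$ is $\rho(M)\equiv\lambda_{\min}(A)+\lambda_{\min}(B)$.

**Conservation law.** Since $\mathcal EJ+J\mathcal E=0$, we have
$$R(t)=G(t)R_0,\qquad \dot G=\mathcal EG,\qquad G(0)=I,\qquad G^TJG=J.\tag{2}$$
Hence $\mathcal Q=R^TJR$ is constant. If $k\ge N$, then almost surely $\mu\equiv\lambda_{\min}(M_0)>0$. In that case $\mathcal Q$ has $m$ positive and $n$ negative eigenvalues $\nu_1,\dots,\nu_N$. They are the eigenvalues of $JM$, and $|\nu_i|\ge\mu$.

Let $x$ be the smallest positive eigenvalue, $-y$ the most negative one, and $-y'$ the negative one nearest to zero. Min et al. (2021, Section 3.3) proved that
$$\lambda_{\min}(A)\ge\tfrac12\Big(x-y+\sqrt{(x+y)^2+4\sigma_m(X)^2}\Big)\ge x,\qquad\lambda_{\min}(B)\ge y'.\tag{3}$$
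So $\|E(t)\|_F\le e^{-2\mu t}\|E(0)\|_F$. It follows that $G(t)$ converges and $M(t)\to M_\infty\succ0$, locally uniformly in $M_0\succ0$.

**Definition 1 (Asymptotic rate).** *The rate of a run is $\rho_\infty\equiv-\lim_{t\to\infty}t^{-1}\log\|E(t)\|_F$.*

The limit exists whenever $M_0\succ0$ and $E(0)\ne0$ (Lemma 2). Its lower tail is governed by the constant
$$\gamma=\gamma(Y)\equiv\begin{cases}\sigma_m,&m<n,\\ 2\sqrt{\sigma_{n-1}\sigma_n},&m=n.\end{cases}$$
We can now state our main result (proof in Appendices B–D).

**Proposition 2 (Stretched exponential law).** *Let $Y$ have rank $m$ and let $k\ge m+n$. As $t\to\infty$ and $\epsilon\to0$,*
$$\mathbb E\,\ell(t)=\exp\Big(-\frac{2\gamma}{s}\sqrt t+O(\log t)\Big),\qquad \mathbb P(\rho_\infty\le\epsilon)=\exp\Big(-\frac{\gamma^2}{2s^2\epsilon}+O\big(\log\tfrac1\epsilon\big)\Big).$$
*The lower bound on $\mathbb E\,\ell(t)$ holds for every $k\ge m$.*

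The constant arises as follows. Among global minima with $\rho(M)=\epsilon$, the least value of $\|R\|_F^2$ is $\gamma^2/\epsilon+O(1)$. By the conservation law, only initializations of essentially that norm or larger can reach them. These minima therefore contribute about $\exp(-\gamma^2/(2s^2\epsilon)-2\epsilon t)$, which is largest at $\epsilon=\gamma/(2s\sqrt t)$.

The main difficulty is to show that long plateaus near saddle points do not contribute more. We prove that all the plateaus of a run together last $O(1+\log((1+\|R_0\|_F^2)/\mu))$.

Some consequences follow.

- **The mean is eventually worse than with one layer.** This holds at every width and for every full-rank target. For $k\ge m+n$, the width has no effect on the leading term.
- **A larger variance is worse asymptotically.** The exponent $2\gamma/s$ decreases with $s$, although larger $s$ accelerates the runs shown by Tarmoun et al. Unequal layer variances do not restore exponential decay: our proof gives $\mathbb E\,\ell(t)\ge e^{-C'\sqrt t}$ for large $t$ whenever the initial density is at least $ce^{-C\|R\|_F^2}$.
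- **The cheapest slow minima need not be spectral.** For square targets, restricting to diagonal factors would give $\sigma_{n-1}+\sigma_n$ in place of $2\sqrt{\sigma_{n-1}\sigma_n}$. The smaller constant is attained by mixing the last two components with a hyperbolic rotation.

When $\gamma=0$, slow minima exist at bounded norm, and the mean decays much more slowly (proof in Appendix E).

**Proposition 3 (Rank-deficient targets).** *Let $\operatorname{rank}Y<m$ and $k\ge N=m+n$. There are $c,C>0$ such that, for large $t$,*
$$c\,t^{-k-N^2}\le\mathbb E\,\ell(t)\le C\,t^{-k+N}.$$

Almost every run is still exponential. On average, each hidden unit gains one power of $t$, up to an offset bounded independently of the width.

## 4 Mean Dynamics for Asymmetric Matrix Factorization at Large Width

We now ask when the mean departs from the typical run. Take $s^2=\lambda/k$ with $\lambda>0$ fixed, and let $k\to\infty$. The target may have any rank. The trained matrix $M_\infty$ lies in $\mathcal F_Y\equiv\{M\succ0:X=Y\}$. Define
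$$\mathcal I(M)=\frac12\sum_{i=1}^N\phi\Big(\frac{|\nu_i|}{\lambda}\Big),\qquad\phi(u)=u-1-\log u,$$
where the $\nu_i$ are the eigenvalues of $JM$. The next two statements are proved in Appendix F.

**Proposition 4 (Large deviations and crossover).** *The matrix $M_\infty$ satisfies a large deviation principle on $\mathcal F_Y$ with speed $k$ and good rate function $\mathcal I$. Moreover, $\rho_\infty=\rho(M_\infty)$ almost surely, and for every $\tau>0$,*
$$\lim_{k\to\infty}-\frac1k\log\mathbb E\,\ell(k\tau)=\Psi(\tau)\equiv\min_{M\in\mathcal F_Y}\big\{\mathcal I(M)+2\tau\rho(M)\big\}.\tag{4}$$

Large deviations for the covariances of untrained and Bayesian networks were studied by Andreis et al. (2025). Here the network is trained for infinite time, and no formula for $M_\infty$ in terms of $M_0$ is available. Nevertheless, the rate function depends on $M$ only through its imbalance. The reason is topological: every point of $\mathcal F_Y$ is reached from some initialization with zero output, and those are the cheapest initializations with a given imbalance spectrum.

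The function $\mathcal I$ vanishes only at $A=(\lambda^2I+YY^T)^{1/2}$, $B=(\lambda^2I+Y^TY)^{1/2}$, in agreement with Tu et al. (2024). The typical rate is therefore $\bar\rho=\sqrt{\lambda^2+\sigma_m^2}+\sqrt{\lambda^2+\sigma_n^2}$.

**Corollary 1.** *As $\tau\to0$, $\Psi(\tau)=2\bar\rho\tau+o(\tau)$. If $Y$ has rank $m$, then $\Psi(\tau)=2\gamma\sqrt{\tau/\lambda}+O(\log\tau)$ as $\tau\to\infty$. If $m<n$ or $\sigma_m=0$, then*
$$\Psi(\tau)=\tfrac12\log(1+4\lambda\tau)+\min_{x,y>0}\Big\{\tfrac12\phi\big(\tfrac x\lambda\big)+\tfrac12\phi\big(\tfrac y\lambda\big)+\tau\Big(x-y+\sqrt{(x+y)^2+4\sigma_m^2}\Big)\Big\}.\tag{5}$$
*In particular, $\Psi(\tau)=\log(1+4\lambda\tau)$ for every rank-deficient target.*

Width thus postpones the slowdown to times of order $k$. By then the mean loss is already exponentially small in $k$, so our results are consistent with the acceleration seen in simulations of wide networks.

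## 5 Mean Dynamics with Explicit Regularization

Tarmoun et al. (2021) also consider gradient flow on
$$\tfrac12\|Y-UV^T\|_F^2+\tfrac18\|U^TU-V^TV-\lambda_0I_k\|_F^2.\tag{6}$$
We still write $\ell$ for the first term, and set $\omega_i=\sqrt{\sigma_i^2+\lambda_0^2/4}$. The following bound is proved in Appendix G.

**Proposition 5 (Mean loss with regularization).** *Along gradient flow on (6) with $M_0\succeq\mu I\succ0$,*
$$\|E(t)\|_2\le\frac1\mu\cdot\frac{\omega_m}{\sinh(\omega_mt)}\cdot\frac{\omega_n}{\sinh(\omega_nt)},$$
*where a factor with $\omega=0$ is read as $1/t$. Hence $\mathbb E\,\ell(t)=O(e^{-2(\omega_m+\omega_n)t})$ whenever $k\ge m+n+4$.*

For $\lambda_0=2\lambda$, the rate $\omega_m+\omega_n$ is exactly $\bar\rho$. The regularized flow thus achieves in the mean the rate that a wide unregularized network achieves only typically. For full-rank targets, even the balancing penalty $\lambda_0=0$ restores exponential decay.

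## 6 Conclusion

Imbalance accelerates typical runs of gradient flow, but rare large imbalances produce slow minima that dominate the average. We found the resulting decay law with its exact constant, and described its onset at large width. Two questions remain open. For $m\le k<m+n$ we have only the lower bound in Proposition 2, since our estimate on plateaus needs $M_0\succ0$. For rank-deficient targets at fixed width, we know the power of $t$ only up to a bounded offset.

## References

- S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*, 1967.
- L. Andreis, F. Bassetti and C. Hirsch. LDP for the covariance process in fully connected neural networks. Preprint, 2025.
- S. Arora, N. Cohen and E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. *ICML*, 2018.
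- A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.
- C. Dominé et al. From lazy to rich: exact learning dynamics in deep linear networks. *ICLR*, 2025.
- M. Donsker and S. R. S. Varadhan. Asymptotics for the Wiener sausage. *Comm. Pure Appl. Math.*, 1975.
- K. Fukumizu. Effect of batch learning in multilayer neural networks. *ICONIP*, 1998.
- J. Lee, M. Simchowitz, M. Jordan and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.
- I. M. Lifshitz. The energy spectrum of disordered systems. *Adv. Phys.*, 1964.
- H. Min, S. Tarmoun, R. Vidal and E. Mallada. Convergence and implicit bias of gradient flow on overparametrized linear networks. arXiv:2105.06351, 2021.
- R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 1970.
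- A. Saxe, J. McClelland and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.
- M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.
- S. Tarmoun, G. França, B. Haeffele and R. Vidal. Implicit acceleration of gradient flow in overparameterized linear models. Revised as: Understanding the dynamics of gradient flow in overparameterized linear models. *ICML*, 2021.
- Z. Tu, S. Aranguri and A. Jacot. Mixed dynamics in linear networks: unifying the lazy and active regimes. *NeurIPS*, 2024.
- N. Xiong, L. Ding and S. Du. How over-parameterization slows down gradient descent in matrix sensing: the curses of symmetry and initialization. *ICLR*, 2024.
- S. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

# A Mean Loss in the Symmetric Case

In Appendices A–E, constants may depend on $Y$, $k$ and $s$, but not on $t$, $\epsilon$ or the realized initialization. We use two Wishart facts (Muirhead, 1982, Section 3.2). Let $R_0\in\mathbb R^{N\times k}$, with $k\ge N$, have independent $\mathcal N(0,s^2)$ entries.

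- **(W1)** The density of $R_0R_0^T$ is proportional to $\det(M)^{(k-N-1)/2}e^{-\operatorname{tr}M/(2s^2)}$ on $M\succ0$.
- **(W2)** Each diagonal entry of $(R_0R_0^T)^{-1}$ has the law of $1/(s^2\chi^2_{k-N+1})$.

We prove Proposition 1. By rotation invariance, take $Y$ diagonal. With $X=UU^T$, the matrix $Z=X^{-1}$ solves $\dot Z=4I-2YZ-2ZY$. Hence
$$\Delta\equiv Z-Y^{-1}=e^{-2tY}(X_0^{-1}-Y^{-1})e^{-2tY}.$$
For $t\ge1$ we have $Z\succeq Y^{-1}(I-e^{-4Y})$, so $\|X\|_2\le C$. Also $Y-X=X\Delta Y$, and $\|Z\|_2\le2/\sigma_m$ whenever $\|Y-X\|_2\le\sigma_m/2$. Together these give $\|Y-X\|_F\asymp\min(1,\|\Delta\|_2)$.

With $\epsilon=e^{-4\sigma_mt}$,
$$\epsilon\,\big|(X_0^{-1})_{mm}-\sigma_m^{-1}\big|\le\|\Delta\|_2\le\epsilon\,\big(\operatorname{tr}X_0^{-1}+\sigma_m^{-1}\big).$$
By (W2), each side has the form $\epsilon\xi$, where $\mathbb P(\xi>u)\asymp u^{-d/2}$ for $u\ge1$. Now $\mathbb E\min(1,\epsilon\xi)^2=2\epsilon^2\int_0^{1/\epsilon}u\,\mathbb P(\xi>u)\,du$. This is of order $\epsilon^{\min(2,d/2)}$, with an extra factor $\log(1/\epsilon)$ when $d=4$. ∎

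# B Norm, Imbalance and Rate

We write $\|\cdot\|_*$ for the nuclear norm.

**Lemma 1.**

*(a) Every $R$ satisfies $\|\mathcal Q\|_*\le\|R\|_F^2\le\|\mathcal Q\|_*+2\|X\|_*$.*

*(b) Every $R$ satisfies $\rho(M)\|R\|_F^2\ge\gamma(X)^2$.*

*(c) Let $Y$ have rank $m$ and let $k\ge m$. For every small $\varrho>0$ there is $R_\star$ with $X_\star=Y$, $\rho(M_\star)=\varrho$ and $\|R_\star\|_F^2\le\gamma^2/\varrho+C$.*

*Proof.* (a) The first bound is the triangle inequality. For the second, put $P=U^TU$ and $P'=V^TV$. The inequality of Powers & Størmer (1970) states that $\|P^{1/2}-P'^{1/2}\|_F^2\le\|P-P'\|_*$ for positive semidefinite matrices. Expanding the square gives
$$\|R\|_F^2\le\|\mathcal Q\|_*+2\operatorname{tr}(P^{1/2}P'^{1/2}).$$
The matrix $P^{1/2}P'^{1/2}$ has the same nonzero singular values as $X$, so its trace is at most $\|X\|_*$.

(b) Let $p,q$ be unit eigenvectors for the smallest eigenvalues $a,b$ of $A,B$. If $m<n$, then $\sigma_m(X)^2\le\|VU^Tp\|^2\le a\|V\|_2^2$, which suffices.

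If $m=n$, we may assume that $X$ is invertible. Let $O'\in\mathbb R^{n\times2}$ be an orthonormal basis of a plane containing $q$ and $X^{-1}p$. Let $O$ be an orthonormal basis of its image under $X$, which contains $p$. Then
$$\big(\sigma_{n-1}(X)\sigma_n(X)\big)^2\le\det(O^TXO')^2\le\det(O^TAO)\det(O'^TBO')\le ab\,\|A\|_2\|B\|_2 .$$
The first step is interlacing. The second is Cauchy–Binet followed by Cauchy–Schwarz. The third is Hadamard's inequality in orthonormal bases of the two planes containing $p$ and $q$. By the AM–GM inequality, $\gamma(X)^2\le(a+b)(\|A\|_2+\|B\|_2)\le\rho(M)\|R\|_F^2$.

(c) Take $Y$ diagonal, and pad all factors with zeros. If $m<n$, set $U_{ii}=V_{ii}=\sqrt{\sigma_i}$ for $i<m$, and $U_{mm}=\sqrt\varrho$, $V_{mm}=\sigma_m/\sqrt\varrho$. Then $B$ is singular, and the claim follows.

If $m=n$, set $U_{ii}=V_{ii}=\sqrt{\sigma_i}$ for $i\le n-2$. For the last $2\times2$ blocks of $U$ and $V$, take $\Sigma_2^{1/2}H_\theta$ and $\Sigma_2^{1/2}H_{-\theta}$, where
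$$\Sigma_2=\operatorname{diag}(\sigma_{n-1},\sigma_n),\qquad H_\theta=\begin{bmatrix}\cosh\theta&\sinh\theta\\\sinh\theta&\cosh\theta\end{bmatrix}.$$
Then $UV^T=Y$. The two blocks have equal Frobenius norms and determinants. They therefore have the same squared singular values $a\le a'$, with $aa'=\gamma^2/4$. Since $a\to0$ as $\theta\to\infty$, we can choose $a=\varrho/2$. The blocks then contribute $2a'+2a=\gamma^2/\varrho+\varrho$ to $\|R_\star\|_F^2$. ∎

# C Estimates Along a Trajectory

Let $D=\langle E,\mathcal KE\rangle=-\dot\ell$ and $r=D/\|E\|_F^2$. Then $\frac d{dt}\log\|E\|_F=-r$ and $r\ge\rho(M)$. The first estimate is a log-convexity argument in the style of Agmon & Nirenberg (1967).

**Lemma 2.** *We have $\dot D\le-2\|\dot E\|_F^2+2\|E\|_2D$ and $\dot r\le2\|E\|_2\,r$. In particular, if $E(0)\neq0$ and $\int_0^\infty\|E\|_2<\infty$, then $r(t)$ converges, and its limit is $\rho_\infty$.*

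*Proof.* From $\dot A=EX^T+XE^T$ and $\dot B=E^TX+X^TE$ we obtain
$$\dot D=-2\|\mathcal KE\|_F^2+4\langle X,EE^TE\rangle.$$
Let $E=\sum_ie_ip_iq_i^T$ be a singular value decomposition. Then
$$D=\sum_ie_i^2\,(p_i^TAp_i+q_i^TBq_i),\qquad2|p_i^TXq_i|\le p_i^TAp_i+q_i^TBq_i.\tag{7}$$
Thus $4\langle X,EE^TE\rangle=4\sum_ie_i^3\,p_i^TXq_i\le2\|E\|_2D$, which is the first inequality. The second follows from $\dot r=\dot D/\|E\|_F^2+2r^2$ and $D\le\|E\|_F\|\mathcal KE\|_F$. Finally, $r(t)\exp(-2\int_0^t\|E\|_2)$ is nonnegative and nonincreasing, so it converges. ∎

For the rest of this appendix, $Y$ has rank $m$. Put $\Theta=\|\mathcal Q\|_*+6m\sigma_1$. By Lemma 1(a),
$$\|R(t)\|_F^2\le\Theta\quad\text{whenever}\quad\|E(t)\|_2\le2\sigma_1.\tag{8}$$

**Lemma 3 (Final phase).** *There is $\delta>0$, depending only on $Y$, such that $\|E(t_0)\|_F\le\delta$ implies*
$$\|E(t)\|_F\le2\|E(t_0)\|_F\,e^{-\gamma^2(t-t_0)/\Theta}\qquad(t\ge t_0).$$

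*Proof.* Let $f=\|E\|_F$, which is nonincreasing. The function $\gamma(X)^2$ is locally Lipschitz, so $\gamma(X)^2\ge\gamma^2(1-Lf)$ for $f\le\sigma_1$ and some $L>0$. Take $\delta=\min(\sigma_1,1/(2L))$. Lemma 1(b) and (8) give $\dot f\le-\gamma^2f(1-Lf)/\Theta$. Hence $g=f/(1-Lf)$ satisfies $\dot g\le-\gamma^2g/\Theta$, and $f\le g\le2f$. ∎

**Lemma 4 (Duration of the plateaus).** *There are constants $t_*$ and $C$, depending only on $Y$, with the following properties. Every trajectory satisfies $\|E(t)\|_2\le2\sigma_1$ for $t\ge t_*$. If $\mu>0$, then $\|E(t)\|_F\le\delta$ for all*
$$t\ge t_\delta\equiv C\big(1+\log(\Theta/\mu)\big).$$

*Proof.* We will show that a persistent residual forces the propagator $G$ to grow exponentially, whereas (8) bounds it.

First note that $E(t)=\Phi_1E(t_0)\Phi_2$ for $t\ge t_0$, where $\dot\Phi_1=-A\Phi_1$ and $\dot\Phi_2=-\Phi_2B$ start from the identity. Both are contractions, so every singular value $e_i(t)$ of $E$ is nonincreasing.

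*Step 1: the initial phase.* While $e_1\ge2\sigma_1$, we have $|p_1^TXq_1|\ge e_1-\sigma_1\ge e_1/2$. By (7), $D\ge e_1^3\ge(2\ell/m)^{3/2}$. Thus $\frac d{dt}\ell^{-1/2}\ge\frac12(2/m)^{3/2}$, while $\ell^{-1/2}\le1/(\sqrt2\sigma_1)$. This phase therefore ends by $t_*=m^{3/2}/(2\sigma_1)$.

Afterwards $\ell\le2m\sigma_1^2$, so some $t_1\in[t_*,t_*+1]$ has $D(t_1)\le2m\sigma_1^2$. Integrating the first inequality of Lemma 2 gives
$$\int_{t_1}^\infty\big(D+\|\dot E\|_F^2\big)\,dt\le\tfrac12D(t_1)+(1+2\sigma_1)\,\ell(t_1)\le C.$$

*Step 2: a bounded number of intervals.* Let $\varepsilon=\delta/\sqrt m$ and $\eta=\varepsilon/(12(m+1))$. Split $[t_1,\infty)$ into a bounded number of intervals, the last one infinite, on each of which
$$\int\big(D+\|\dot E\|_F^2\big)\,dt\le\min(\eta^2/2,\ \eta^3).\tag{9}$$
Let $[t_2,t_3)$ be one of them, and suppose that $e_1(t_2)>\varepsilon$.

Divide $[\varepsilon/2,\varepsilon]$ into $m+1$ pieces of length $6\eta$. One piece has no $e_i(t_2)$ in its interior. Let $\theta$ be its midpoint. For $t\in[t_2,t_3)$, monotonicity and (9) give
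$$(e_i(t_2)-e_i(t))^2\le e_i(t_2)^2-e_i(t)^2\le2\big(\ell(t_2)-\ell(t)\big)\le\eta^2.$$
The eigenvalues of $\mathcal E$ are the $\pm e_i$ and possibly $0$. They therefore stay at distance at least $2\eta$ from $\theta$.

*Step 3: exponential growth on the interval.* Let $\dot z=\mathcal Ez$, where $z(t_2)$ is a top eigenvector of $\mathcal E(t_2)$. Put $h=z^T\mathcal Ez/\|z\|^2=\frac d{dt}\log\|z\|$. Whenever $|h-\theta|\le\eta$,
$$\dot h=\frac{2\|(\mathcal E-h)z\|^2+z^T\dot{\mathcal E}z}{\|z\|^2}\ge2\eta^2-\|\dot E\|_F\ge-\frac{\|\dot E\|_F^2}{8\eta^2}.$$
By (9), $h$ can decrease by at most $\eta/8$ inside this band, so it cannot cross the band downward. Since $h(t_2)>\varepsilon>\theta+\eta$, we conclude that $h\ge\theta-\eta\ge\varepsilon/2$ on $[t_2,t_3)$.

*Step 4: the length of the interval.* For $t\ge t_*$, the relation $M(t)\succeq\mu\,G(t)G(t)^T$ and (8) give $\|G(t)\|_2^2\le\Theta/\mu$. By (2), $G^{-1}=JG^TJ$ has the same norm as $G$. Hence, for $t\in[t_2,t_3)$,
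$$e^{\varepsilon(t-t_2)/2}\le\|G(t)G(t_2)^{-1}\|_2\le\Theta/\mu.$$
So every interval that starts with $e_1>\varepsilon$ has length at most $(2/\varepsilon)\log(\Theta/\mu)$. In particular, the last interval starts with $e_1\le\varepsilon$. Summing the lengths proves the claim, because $e_1\le\varepsilon$ implies $\|E\|_F\le\delta$. ∎

# D Proof of Proposition 2

**Upper bounds.** Let $W=\|R_0\|_F^2$, whose density is proportional to $w^{Nk/2-1}e^{-w/(2s^2)}$. By Lemma 1(a), $\Theta\le W+C_0$ with $C_0=6m\sigma_1$. Lemmas 3 and 4 give $\rho_\infty\ge\gamma^2/\Theta$ almost surely. Therefore, for small $\epsilon$,
$$\mathbb P(\rho_\infty\le\epsilon)\le\mathbb P(W\ge\gamma^2/\epsilon-C_0)\le\epsilon^{-C}e^{-\gamma^2/(2s^2\epsilon)}.$$

The same lemmas give, for all $t\ge t_*$,
$$\ell(t)\le C\min\big(1,\ e^{-2\gamma^2(t-t_\delta)/\Theta}\big).$$
Take $K=4\gamma/s$. By (W2) and $1/\mu\le\operatorname{tr}M_0^{-1}$, we have $\mathbb P(\mu<u)\le C\sqrt u$. So the events $\{\mu<e^{-K\sqrt t}\}$ and $\{W>t\}$ contribute $O(e^{-2\gamma\sqrt t/s})$ to the mean.

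Outside these events, $t_\delta\le C(1+|\log\Theta|)+CK\sqrt t$. The ratio $(1+|\log\Theta|)/\Theta$ is bounded, since $\Theta\ge C_0$. Thus, for large $t$,
$$\ell(t)\le C\exp\Big(-\frac{2\gamma^2t'}{W+C_0}\Big),\qquad t'=t-CK\sqrt t.$$
For every $w\ge0$, the AM–GM inequality gives
$$\frac{w+C_0}{2s^2}+\frac{2\gamma^2t'}{w+C_0}\ge\frac{2\gamma\sqrt{t'}}s\ge\frac{2\gamma\sqrt t}s-C.$$
Integrating over $w\le t$ yields $\mathbb E\,\ell(t)\le Ct^{Nk/2}e^{-2\gamma\sqrt t/s}$.

**Lower bounds.** Here we need only $k\ge m$. Take $R_\star$ from Lemma 1(c) with $\varrho=\epsilon-\epsilon^2$, so that $\|R_\star\|_F^2\le\gamma^2/\epsilon+C$. Let $p,q$ be unit eigenvectors for the smallest eigenvalues of $A_\star,B_\star$. Then $\mathcal K_\star(pq^T)=\varrho\,pq^T$. Define $R_1$ by
$$U_1=U_\star-\epsilon^3pq^TV_\star,\qquad V_1=V_\star-\epsilon^3qp^TU_\star.$$
A direct calculation gives
$$\|R_1-R_\star\|_F=\epsilon^3\sqrt\varrho,\qquad Y-U_1V_1^T=(\epsilon^3\varrho-\epsilon^6\,p^TYq)\,pq^T.$$

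Consider any $R_0$ in the ball $\|R_0-R_1\|_F\le\epsilon^8$. Since $\|R_\star\|_F=O(\epsilon^{-1/2})$, we have, uniformly on this ball,
$$\|E(0)\|_F\sim\epsilon^4,\qquad\frac{E(0)}{\|E(0)\|_F}=pq^T+O(\epsilon^{7/2}),\qquad\mathcal K(0)=\mathcal K_\star+O(\epsilon^3).$$
As $\|\mathcal K_\star\|=O(1/\epsilon)$, it follows that $r(0)=\epsilon-\epsilon^2+O(\epsilon^{5/2})$. Lemma 3, with $\Theta=O(1/\epsilon)$, gives $\int_0^\infty\|E\|_F=O(\epsilon^3)$. For small $\epsilon$, Lemma 2 now shows that $r(t)\le r(0)e^{O(\epsilon^3)}\le\epsilon$ for all $t$. Hence, on the ball,
$$\rho_\infty\le\epsilon,\qquad\ell(t)\ge\tfrac14\epsilon^8e^{-2\epsilon t}\quad(t\ge0).$$
On the ball we also have $\|R_0\|_F^2\le\gamma^2/\epsilon+C$, so its probability is at least $c\,\epsilon^{8Nk}e^{-\gamma^2/(2s^2\epsilon)}$. This proves the lower bound on the tail. Choosing $\epsilon=\gamma/(2s\sqrt t)$ proves the lower bound on the mean. ∎

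# E Proof of Proposition 3

**Upper bound.** Let $g=x+y'$ and $\beta=k-N$. By (3), $\ell(t)\le\ell(0)e^{-2gt}\le C\ell(0)(gt)^{-\beta}$. Also $\det M_0=\prod_i|\nu_i|\le g^2W^{N-2}$. Therefore
$$\ell(t)\le Ct^{-\beta}(1+W)^2\,W^{\beta(N-2)/2}\det(M_0)^{-\beta/2}.$$
Multiplying the density (W1) by $\det(M_0)^{-\beta/2}$ gives a multiple of the Wishart density with $N$ degrees of freedom. Under that density all moments of $W$ are finite, so $\mathbb E\,\ell(t)\le Ct^{-\beta}$.

**Lower bound.** Take $Y$ diagonal, so that its last row and last column vanish. For large $t$, define $\hat M$ as follows. Its blocks $A$ and $B$ are diagonal, with last entry $2/t$ and all other entries $\sigma_1+1$. Its block $X$ equals $Y$, except that $X_{mn}=-1/t$. Then $\hat M\succeq t^{-1}I$.

On the ball $\|M_0-\hat M\|_F\le t^{-3/2}$ we have
$$\det M_0\asymp t^{-2},\qquad\|E(0)\|_F\asymp t^{-1},\qquad D(0)=O(t^{-3}).$$
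Thus $r(0)=O(1/t)$ and $\int_0^t\|E\|_2=O(1)$. By Lemma 2, $r=O(1/t)$ throughout $[0,t]$, so $\ell(t)\ge ct^{-2}$. By (W1), the ball has probability at least $c\,t^{-(k-N-1)-3N(N+1)/4}$. The claim follows from $1-N+3N(N+1)/4\le N^2$. ∎

# F Large Deviations of the Trained Network

The equation for $M$ in (1) does not involve $k$. Let $\Pi:M_0\mapsto M_\infty$ be its limit map on positive definite matrices. It is continuous, because the convergence is locally uniform.

**Lemma 5.** *Every $M_\star\in\mathcal F_Y$ equals $\Pi(M_0)$ for some $M_0\succ0$ with $X_0=0$.*

*Proof.* Let $\mathcal G$ be the identity component of the group $\{G:G^TJG=J\}$. For $G\in\mathcal G$, let $\pi(G)$ be the upper right block of $GM_\star G^T$.

The derivative of $\pi$ in the tangent direction $\left[\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\right]G$ is $AZ+ZB$. Since $A,B\succ0$, the map $\pi$ is a submersion. Lemma 1(a), applied to $GM_\star^{1/2}$, gives
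$$\lambda_{\min}(M_\star)\|G\|_F^2\le\|M_\star^{1/2}JM_\star^{1/2}\|_*+2\|\pi(G)\|_*.$$
So the fibers $\mathcal G_Z=\pi^{-1}(Z)$ are compact manifolds without boundary, of common dimension $d=\dim\mathcal G-mn\ge1$.

For any target $Z$, consider the flow $\dot G=\mathcal EG$ on $\mathcal G$ with $E=Z-\pi(G)$. Under it, $GM_\star G^T$ follows (1) with target $Z$. This flow fixes $\mathcal G_Z$ pointwise, and by (3) it converges locally uniformly to a map into $\mathcal G_Z$. It is thus a deformation retraction of $\mathcal G$ onto $\mathcal G_Z$. In particular, each fiber is nonempty and connected.

The inclusion $\mathcal G_0\hookrightarrow\mathcal G$ followed by the retraction onto $\mathcal G_Y$ is therefore a homotopy equivalence. It induces an isomorphism on $H_d(\,\cdot\,;\mathbb Z/2)\cong\mathbb Z/2$. This homology group vanishes for $\mathcal G_Y$ with a point removed, so the map is onto. Hence some $G_0\in\mathcal G_0$ flows to the identity, which lies in $\mathcal G_Y$. Take $M_0=G_0M_\star G_0^T$. ∎

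The next proof adapts the null-set argument of Lee et al. (2016). It uses the center-stable manifold theorem (Shub, 1987, Theorem III.7) in the following form. An equilibrium of a smooth vector field has a neighborhood such that all forward orbits remaining in it lie on one $C^1$ graph. This graph is taken over the spectral subspace of the linearization for the eigenvalues with nonpositive real part.

**Lemma 6.** *For Lebesgue-almost every $M_0\succ0$, we have $\rho_\infty=\rho(M_\infty)$.*

*Proof.* We may assume $E(0)\ne0$. Since $r\ge\rho(M)$, we always have $\rho_\infty\ge\rho(M_\infty)$. It suffices to show that, for each rational $\beta>0$, the set where $\rho(M_\infty)<\beta<\rho_\infty$ is null.

The vector field for $M$ is quadratic and vanishes on $\mathcal F_Y$. For $P\in\mathcal F_Y$, its value at $P+H$ is $L_PH+F_2(H)$, where $F_2$ is homogeneous of degree two. The linear map $L_P$ kills block diagonal matrices and induces $-\mathcal K_P$ on the off-diagonal block. Its nonzero eigenvalues are thus the $mn$ eigenvalues of $-\mathcal K_P$.

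Along a trajectory, put $P=M_\infty$, $w=e^{-\beta t}$ and $H=(M(t)-P)/w$. Then
$$\dot H=(\beta+L_P)H+wF_2(H),\qquad\dot w=-\beta w,\qquad\dot P=0.$$
If $\rho_\infty>\beta$, then $\|M(t)-P\|_F=O(\int_t^\infty\|E\|_F)=o(e^{-\beta t})$. So $(H,w,P)\to(0,0,M_\infty)$.

Consider an equilibrium $(0,0,P_0)$ with $\rho(P_0)<\beta$. The linearization there is $\operatorname{diag}(\beta+L_{P_0},-\beta,0)$, and $\beta+L_{P_0}$ has at most $mn-1$ nonpositive eigenvalues. Orbits that stay near this equilibrium therefore satisfy $H=\Xi(\xi,w,P)$, for a $C^1$ map $\Xi$ and a variable $\xi$ of dimension at most $mn-1$.

Countably many such neighborhoods cover these equilibria. Thus each exceptional trajectory, at some integer time $j$, lies in the image of one of countably many maps
$$(\xi,P)\mapsto P+e^{-\beta j}\,\Xi(\xi,e^{-\beta j},P).$$
These images are null, because $\mathcal F_Y$ has codimension $mn$. The time-$j$ map is a diffeomorphism onto its image, so their preimages are null as well. ∎

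**Proof of Proposition 4.** By (W1) and Stirling's formula, $M_0$ has density
$$c_k\det(M)^{-(N+1)/2}e^{-k\mathcal I_0(M)},\qquad\mathcal I_0(M)=\tfrac12\big(\operatorname{tr}M/\lambda-\log\det(M/\lambda)-N\big),\tag{10}$$
with $\log c_k=o(k)$. By Cramér's theorem, it satisfies a large deviation principle on the positive definite cone with good rate function $\mathcal I_0$. The contraction principle (Dembo & Zeitouni, 1998, Theorem 4.2.1) then gives one for $M_\infty$, with good rate function $M\mapsto\inf\{\mathcal I_0(M_0):\Pi(M_0)=M\}$.

We have $\det M_0=\prod_i|\nu_i|$. By Lemma 1(a), $\operatorname{tr}M_0\ge\sum_i|\nu_i|$, with equality when $X_0=0$. Since the $\nu_i$ are conserved, $\mathcal I_0(M_0)\ge\mathcal I(\Pi(M_0))$, again with equality when $X_0=0$. Lemma 5 now identifies the rate function as $\mathcal I$. Lemma 6 gives the statement about $\rho_\infty$.

It remains to prove (4). By what we have just shown,
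$$\Psi(\tau)=\min_{M_0\succ0}\big\{\mathcal I_0(M_0)+2\tau\rho(\Pi(M_0))\big\}.$$

For the upper bound, let $L=2\Psi(\tau)+1$. On the compact set $\{\mathcal I_0\le L\}$, $M(t)$ converges uniformly, so $\ell(t)\le\exp(-2t\rho(M_\infty)+o(t))$ uniformly. By (10), this set contributes at most $e^{-k\Psi(\tau)+o(k)}$ to $\mathbb E\,\ell(k\tau)$. Its complement contributes at most
$$\big(\mathbb E\,\ell(0)^2\big)^{1/2}\,\mathbb P(\mathcal I_0(M_0)\ge L)^{1/2}\le e^{-kL/2+o(k)}.$$

For the lower bound, fix $\epsilon>0$. The set where $\mathcal I_0+2\tau\,\rho\circ\Pi<\Psi(\tau)+\epsilon$ is open, nonempty and relatively compact. By Lemma 6, it has a subset of positive Lebesgue measure on which $\ell(t)\ge e^{-2t(\rho(M_\infty)+\epsilon)}$ for all $t$ beyond a common time. Integrating over this subset with (10) gives
$$\mathbb E\,\ell(k\tau)\ge e^{-k(\Psi(\tau)+\epsilon+2\tau\epsilon)+o(k)}.$$
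Now let $\epsilon\to0$. ∎

**Proof of Corollary 1.** The matrix $JM$ is diagonalizable, so $\mathcal I(M)=0$ implies $(JM)^2=\lambda^2I$. The diagonal blocks of this identity are $A^2-YY^T=\lambda^2I$ and $B^2-Y^TY=\lambda^2I$. Thus $\mathcal I$ has a unique zero, at which $\rho=\bar\rho$. This gives $\Psi(\tau)\le2\bar\rho\tau$. Since $\mathcal I$ is good, the minimizers in (4) converge to this zero as $\tau\to0$, which proves the first claim.

For large $\tau$, write $T=\sum_i|\nu_i|$. Lemma 1(a,b) gives
$$\mathcal I(M)+2\tau\rho(M)\ge\frac T{2\lambda}+\frac{2\tau\gamma^2}{T+2\|Y\|_*}-C\log(2+T)\ge2\gamma\sqrt{\tau/\lambda}-C'\log\tau.$$
The last step is AM–GM when $T\le\tau$, and is immediate when $T>\tau$. For the matching upper bound, take $R_\star$ from Lemma 1(c) with $\varrho=\gamma/(2\sqrt{\lambda\tau})$. Evaluate (4) at $M=R_\star R_\star^T+\tau^{-1}I$, using $\mathcal I\le\mathcal I_0$.

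To prove (5), note first that
$$\min_{u>0}\big\{\tfrac12\phi(u/\lambda)+2\tau u\big\}=\tfrac12\log(1+4\lambda\tau),$$
attained at $u_\star=\lambda/(1+4\lambda\tau)$. Since $n\ge2$, we can regard $x,-y,-y'$ as three different entries of the list $(\nu_i)$. Keeping only their terms in $\mathcal I$ and applying (3) shows that $\Psi(\tau)$ is at least the right side of (5).

For equality, take $Y$, $A$ and $B$ diagonal. The component with singular value $\sigma_i$ has imbalance eigenvalues $x_i,-y_i$ when
$$A_{ii},\ B_{ii}=\tfrac12\Big(\pm(x_i-y_i)+\sqrt{(x_i+y_i)^2+4\sigma_i^2}\Big).$$
If $m<n$, let $(x_m,y_m)$ be the minimizer in (5) and let $B_{nn}=u_\star$. If $m=n$ and $\sigma_m=0$, let $x_m=y_m=u_\star$. In both cases, give all remaining eigenvalues modulus $\lambda$. This attains the bound. ∎

# G Mean Loss of the Regularized Flow

We prove Proposition 5. Tarmoun et al. (2021) showed that gradient flow on (6) gives
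$$\dot M=SM+MS-M^2,\qquad S=\begin{bmatrix}\frac{\lambda_0}2I_m&Y\\Y^T&-\frac{\lambda_0}2I_n\end{bmatrix}.$$
The equation for $M^{-1}$ is linear, with solution
$$M^{-1}=\Gamma+\Omega,\qquad\Gamma=\int_0^te^{-2uS}\,du,\qquad\Omega=e^{-tS}M_0^{-1}e^{-tS}\preceq\mu^{-1}e^{-2tS}.$$
Here $\Gamma^{-1}=Se^{tS}/\sinh(tS)=S+S\coth(tS)$, with these functions extended continuously at zero. Therefore
$$0\preceq\Gamma^{-1}-M\preceq\Gamma^{-1}\Omega\,\Gamma^{-1}\preceq\frac1\mu\Big(\frac S{\sinh(tS)}\Big)^2.$$

Since $S^2=\operatorname{diag}(YY^T,Y^TY)+\frac14\lambda_0^2I$, every even function of $S$ is block diagonal. The upper right block of $\Gamma^{-1}-M$ is thus exactly $Y-X=E$. Its two diagonal blocks have norms at most $\mu^{-1}\omega_m^2/\sinh^2(\omega_mt)$ and $\mu^{-1}\omega_n^2/\sinh^2(\omega_nt)$.

In a positive semidefinite block matrix, the norm of the off-diagonal block is at most the geometric mean of the norms of the diagonal blocks. This proves the bound on $\|E(t)\|_2$. Finally, (W2) shows that $\mathbb E\,\mu^{-2}<\infty$ when $k-N+1\ge5$, which gives the bound on the mean. ∎
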